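# On Horn Descriptions of the Input Sets that Ensure Structural Controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum constrained input selection (minCIS) problem asks for the fewest inputs, from a given list, that make a linear system structurally controllable. When the dynamics admit a perfect matching, the feasible input sets are the solutions of a set covering instance. We ask whether a monotone description of this kind exists for arbitrary dynamics, and prove that it does once auxiliary variables are allowed. For a system with $n$ states and $m$ nonzero entries, $O(nm)$ Horn clauses suffice. Hence structural controllability, as a function of the selected inputs, has monotone circuits of polynomial size, although bipartite matching, as a function of the edges, does not. We obtain a polynomial MAX-SAT formulation of the minCIS in which unit propagation detects every infeasible partial selection and every input that has become indispensable. The Horn description extends to the generic dimension of the controllable subspace, and to the rank in any gammoid given by a digraph. Known circuit lower bounds rule out polynomial encodings with such propagation when individual links are selected, when the parameters are numerical, or when a bound on the number of inputs is included.

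## I. Introduction

A large network usually offers more places for actuators than a designer can afford to use, and often only the pattern of its couplings is known. The designer must then search among subsets of the candidate actuators, and needs to recognize early when too many have been discarded. This paper is about how simple that recognition can be made.

Consider the system
$$\dot x(t)=Ax(t)+Bu(t),\qquad x\in\mathbb R^n,\ u\in\mathbb R^p,$$
whose matrices have zero patterns $\bar A\in\{0,\star\}^{n\times n}$ and $\bar B\in\{0,\star\}^{n\times p}$, with $m$ stars in total. A pair of patterns is *structurally controllable* if some choice of values for its stars gives a controllable system. Call $\mathcal J\subseteq\{1,\dots,p\}$ *feasible* if $(\bar A,\bar B_{\mathcal J})$ is structurally controllable, where $\bar B_{\mathcal J}$ retains the columns indexed by $\mathcal J$. The *minimum constrained input selection* (minCIS) problem asks for a smallest feasible set.

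Pequito, Kar and Aguiar [1], answering a question from [2], proved that the minCIS is NP-hard. They also showed that, when the bipartite graph of $\bar A$ has a perfect matching, the feasible sets are the solutions of an explicit set covering instance. They proposed reducing more general instances to problems such as MAX-SAT.

Some such reduction exists by NP-completeness. The covering description, however, has a property that an arbitrary reduction lacks. Write $z_j$ for the statement "input $j$ is discarded". Each covering constraint forbids a group of these statements from holding together. Nothing has to be guessed to detect infeasibility, and no conclusion is withdrawn when another input is discarded. We ask whether this property survives without the perfect matching.

$\mathcal P_1$: Given arbitrary $\bar A$ and $\bar B$, is there a polynomial-size list of implications "if all of these statements hold, then so does that one", possibly involving auxiliary statements, under which $\{z_j:j\notin\mathcal J\}$ leads to a contradiction exactly when $\mathcal J$ is infeasible? ⋄

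**Remark 1.** Transposing the patterns turns each result below into one on sensor selection for structural observability. ⋄

The general minCIS has been formulated through a flow network [3] and as an integer program [4]. The analogous formulation in clauses guesses a matching of states to columns, and it does not answer $\mathcal P_1$. For $\bar A=0$ and a full square $\bar B$, discarding one input turns it into the pigeonhole formula, whose resolution refutations have exponential length [5]. Tests by irrevocable rules are familiar for *strong* structural controllability, in the form of zero forcing [6]. We are not aware of a polynomial one for the ordinary notion.

There are also reasons to expect a negative answer. Up to polynomial factors, $\mathcal P_1$ asks for a monotone circuit, that is, one with only AND and OR gates [7]. Bipartite perfect matching requires monotone circuits of superpolynomial [8], and in fact exponential [9], size. Deciding whether a set spans a fixed matroid can also require superpolynomial size. This was shown by counting in [10], and recently for matroids represented over $\mathbb F_2$ or $\mathbb R$ in [11].

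We nevertheless answer $\mathcal P_1$ affirmatively. Our contributions are as follows.

1. For every pair $(\bar A,\bar B)$, the feasible sets are described by $O(nm)$ Horn clauses, which reduce to the covering instance of [1] when there is a perfect matching (Theorem 1). With $O(pnm)$ clauses, unit propagation also finds all indispensable inputs (Theorem 2).
2. Polynomial Horn descriptions, and hence polynomial monotone circuits, exist for rank thresholds of all gammoids given by digraphs, including transversal matroids (Theorem 3). This covers the generic dimension of the controllable subspace.
3. Auxiliary variables are necessary, and the result fails for three neighbouring selection problems (Theorem 4). These three failures are deduced from [9] and [11].

The construction uses ideas from stable matching. Repeating the proposals of Gale and Shapley [12] at a higher priority is due to Király [13], and Kavitha [14] showed that sufficiently many priority levels produce a maximum matching. That deferred acceptance computes a monotone fixed point, and can be carried out by constraint propagation, appears in [15] and [16]. What we add is that one fixed Horn formula runs the multilevel process correctly for every set of available columns. This is what avoids the lower bounds for matching.

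Section II collects the background, and Section III proves the positive results. Section IV establishes their limits. An example is given in Section V, and Section VI concludes.

## II. Preliminaries and Terminology

A *literal* is a Boolean variable or its negation, a *clause* is a disjunction of literals, and a *formula* is a conjunction of clauses. The *length* of a formula is its number of literal occurrences.

Starting from a set of literals, *unit propagation* repeatedly adds a literal of a clause when the negations of all its other literals are present. It reaches a *conflict* if the negations of all literals of some clause are present. Every derived literal holds in every satisfying assignment that agrees with the initial literals.

Let $\mathcal F$ be a family of subsets of a finite set, with a *selection variable* $z_j$ for each element $j$. Let $z(\mathcal J)$ be the assignment in which $z_j$ is true exactly when $j\notin\mathcal J$.

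**Definition 1.** A formula in the selection variables and some auxiliary variables is an *encoding* of $\mathcal F$ if $z(\mathcal J)$ extends to a satisfying assignment exactly when $\mathcal J\in\mathcal F$. A *completion* of a partial assignment of the selection variables is an assignment $z(\mathcal J)$, with $\mathcal J\in\mathcal F$, that extends it.

- The encoding is *refutation complete* if unit propagation reaches a conflict from every such partial assignment that has no completion.
- It is *domain consistent* if, in addition, whenever completions exist, unit propagation derives each selection literal common to all of them. ⋄

A *rule* is a clause $y_1\wedge\dots\wedge y_t\to y$, where $t\ge0$ and all the symbols are variables. Its *head* is $y$. A *negative clause* has the form $\neg y_1\vee\dots\vee\neg y_t$. The *closure* of a set of variables is its smallest superset that is closed under the rules.

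**Definition 2.** A *Horn description* of $\mathcal F$ is an encoding made of negative clauses and of rules whose heads are auxiliary variables. ⋄

Thus $\mathcal P_1$ asks for a Horn description of polynomial length. The next two lemmas are standard, and the second is essentially from [7]. Short proofs are included in the Appendix. Circuit size counts gates with two inputs.

**Lemma 1.** Let $\Phi$ have length $s$ and consist of negative clauses and rules with auxiliary heads. Then $z(\mathcal J)$ extends to a satisfying assignment if and only if no negative clause has all its variables in the closure of $\{z_j:j\notin\mathcal J\}$. Moreover, $\Phi$ is refutation complete for the family it encodes, and membership in that family has a monotone circuit of size $O(s^2)$ in the indicator vector of $\mathcal J$. ⋄

**Lemma 2.** If $\mathcal F$ has a refutation complete encoding of length $s$, then a monotone circuit of size $O(s^3)$ decides whether a set $\mathcal K$ contains a member of $\mathcal F$. ⋄

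### A. Structural Systems

The *state digraph* has an edge $x_j\to x_i$ whenever $\bar A_{ij}=\star$. Following [1], a strongly connected component (SCC) is *non-top linked* if no edge enters it from another SCC. Input $j$ *acts on* $x_i$ if $\bar B_{ij}=\star$. The *bipartite graph* of a pattern joins a row to a column when the corresponding entry is a star. We identify the rows of $[\bar A\ \bar B]$ with the states.

**Proposition 1** ([17], [18]). A set $\mathcal J$ is feasible if and only if

1. each non-top linked SCC contains a state on which some input in $\mathcal J$ acts; and
2. the bipartite graph of $[\bar A\ \bar B_{\mathcal J}]$ has a matching that covers every row. ⋄

Only some rows matter for the second condition. Fix a maximum matching $M_0$ in the bipartite graph of $\bar A$. Let $\mathcal X_0$ consist of the unmatched rows and the rows reachable from them by alternating paths. This is a part of the Dulmage–Mendelsohn decomposition [19]. Put $n_0=|\mathcal X_0|$, and let $m_0$ be the number of stars of $[\bar A\ \bar B]$ in these rows. Note that $n_0=0$ exactly when $M_0$ is perfect.

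**Lemma 3.** Condition 2 holds if and only if the bipartite graph of $[\bar A\ \bar B_{\mathcal J}]$ has a matching that covers $\mathcal X_0$. ⋄

*Proof.* Necessity is clear. A column of $\bar A$ adjacent to $\mathcal X_0$ is matched by $M_0$, since otherwise there would be an augmenting path. Its partner then lies in $\mathcal X_0$. Hence $M_0$ matches all rows outside $\mathcal X_0$ to columns that are not adjacent to $\mathcal X_0$. These edges can be added to any matching whose set of rows is $\mathcal X_0$. ∎

## III. Main Results

We first give the Horn description of the feasible sets and derive its consequences for the minCIS. We then strengthen it to domain consistency and extend it to other generic ranks.

In Theorems 1 and 2 we suppose that the set of all inputs is feasible, since otherwise the empty clause is a description. In particular, $m\ge n$ and $m_0\ge n_0$. The *covering clause* of a non-top linked SCC $\mathcal N$ is
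$$\bigvee\{\neg z_j:\ \text{input } j \text{ acts on a state of }\mathcal N\}.\tag{1}$$

**Theorem 1.** The feasible sets of $(\bar A,\bar B)$ have a Horn description, computable in polynomial time, that consists of the covering clauses and at most $3n_0m_0+2n_0$ further clauses with at most three literals each. Its length is $O(m+n_0m_0)$, and hence $O(nm)$. If the bipartite graph of $\bar A$ has a perfect matching, only the covering clauses remain. ⋄

The proof rests on a set of rules associated with an arbitrary bipartite graph $G$. Let $G$ have $N$ rows and $e$ edges, and fix total orders on its rows and on its columns.

An *offer* is a triple $(v,c,\ell)$, where row $v$ is adjacent to column $c$ and $\ell\in\{1,\dots,N\}$ is a *level*. Offers are ordered in two ways.

- The *list* of row $v$ contains its offers in increasing lexicographic order of $(\ell,c)$, followed by a terminal entry $\infty_v$. Write $\mathrm{next}(a)$ for the entry after $a$.
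- The offers to column $c$ are ranked lexicographically by $(\ell,v)$, larger pairs being *stronger*. Write $\mathrm{up}(a)$ for the next stronger offer, if there is one.

Introduce a variable $f_a$ ("$a$ is reached") for each list entry, a variable $b_a$ ("$a$ is barred") for each offer, and a variable $z_c$ ("$c$ is discarded") for each column. The set $\mathcal H(G)$ consists of the rules
$$
\begin{array}{lll}
\text{(H1)} & \to f_a & \text{if } a \text{ is the first entry of a list},\\[2pt]
\text{(H2)} & f_a\wedge b_a\to f_{\mathrm{next}(a)} & \text{for every offer } a,\\[2pt]
\text{(H3)} & f_{\mathrm{up}(a)}\to b_a,\quad b_{\mathrm{up}(a)}\to b_a\quad & \text{if } \mathrm{up}(a) \text{ exists},\\[2pt]
\text{(H4)} & z_c\to b_a & \text{if } a \text{ is the strongest offer to } c.
\end{array}
$$
There are $Ne$ offers, and therefore at most $3Ne+N$ rules.

For a set $D$ of columns, let $G_D$ be the graph with all other columns deleted, and let $\nu(D)$ be the size of a maximum matching of $G_D$. Call row $v$ *exhausted* if $f_{\infty_v}$ belongs to the closure of $\{z_c:c\notin D\}$ under $\mathcal H(G)$.

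**Lemma 4.** For every set $D$ of columns, exactly $N-\nu(D)$ rows are exhausted. ⋄

*Proof.* Call an entry reached, or barred, if the corresponding variable lies in the closure. By minimality, an auxiliary variable lies in the closure exactly when it is the head of a rule whose premises do. This gives two facts, the second by induction from the strongest offer to a column downwards.

- **(a)** The first entry of each list is reached. A later entry is reached if and only if its predecessor is both reached and barred.
- **(b)** An offer to $c$ is barred if and only if $c\notin D$ or some stronger offer to $c$ is reached.

Call an offer *held* if it is reached and not barred. We first show that the held offers form a matching.

By (a), the reached entries of the list of $v$ form a nonempty initial segment. All but the last are barred, and the last is either $\infty_v$ or a held offer. So an exhausted row has no held offer, and every other row has exactly one.

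By (b), no offer to a column outside $D$ is held. If $c\in D$ has any reached offers, then the strongest of them is held and the others are not. Hence the held offers define a matching $M$ of $G_D$ whose unmatched rows are exactly the exhausted rows.

It remains to show that $M$ is maximum, for which we use the level argument of [14]. For $c\in D$, let $h(c)$ be the largest level of a reached offer to $c$, with $h(c)=0$ if there is none. Then $c$ is unmatched exactly when $h(c)=0$. Otherwise $h(c)$ is the level of its held offer.

Let $c'\in D$ be adjacent to a row $v$. If $v$ is exhausted, then $(v,c',N)$ is reached, so
$$h(c')=N.\tag{2}$$
If $v$ is matched to $c$, then
$$h(c')\ge h(c)-1.\tag{3}$$
This is trivial when $h(c)=1$. When $h(c)>1$, the offer $(v,c',h(c)-1)$ precedes the held offer of $v$ and is therefore reached.

Suppose that $M$ is not maximum. Then $G_D$ has an augmenting path
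$$v_0,\ c_1,\ v_1,\ \dots,\ c_k,\ v_k,\ c_{k+1},$$
in which $v_0$ and $c_{k+1}$ are unmatched and $v_i$ is matched to $c_i$ for $1\le i\le k$. Its rows are distinct, so $k\le N-1$. By (2), $h(c_1)=N$. Applying (3) at $v_1,\dots,v_k$ gives $h(c_{k+1})\ge N-k\ge1$. This contradicts the fact that $c_{k+1}$ is unmatched. ∎

*Proof of Theorem 1.* Let $G$ be the bipartite graph of the rows $\mathcal X_0$ of $[\bar A\ \bar B]$. It has $n_0$ rows and $m_0$ edges. In $\mathcal H(G)$, use $z_j$ for column $j$ of $\bar B$. Omit (H4) for the columns of $\bar A$, which are never discarded. Let $\Phi$ consist of these rules, the clauses $\neg f_{\infty_v}$ for $v\in\mathcal X_0$, and the covering clauses (1).

By Lemma 1, $z(\mathcal J)$ extends to a satisfying assignment if and only if the covering clauses hold and no row is exhausted. The first requirement is condition 1 of Proposition 1. By Lemmas 4 and 3, the second is condition 2. Thus $\Phi$ is a Horn description of the feasible sets.

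Besides (1), there are at most $3n_0m_0+n_0$ rules and $n_0$ negative unit clauses. The covering clauses have total length at most $m$, because distinct literal occurrences arise from distinct stars of $\bar B$. Writing down $\Phi$ requires only the SCCs and one maximum matching. Finally, a perfect matching gives $n_0=0$. ∎

**Remark 2.** The construction shows where columns differ from edges. If edges could be discarded individually, a reached offer should bar weaker offers only while its own edge is *not* discarded. Rule (H3) would then need a negated premise. For whole columns this test is unnecessary, since every offer to a discarded column is barred anyway. ⋄

Theorem 1 and Lemma 1 immediately give the following.

**Corollary 1.** For each pair $(\bar A,\bar B)$, feasibility of $\mathcal J$ is decided by a monotone circuit of size $O(n^2m^2)$. Furthermore, given input costs $w_j\ge0$, take $\Phi$ as the hard clauses of a weighted MAX-SAT instance, and add the soft clauses $z_j$ with weights $w_j$. The hard clauses are refutation complete, their solutions select exactly the feasible sets, and the violated soft weight equals the cost of the selected set. With unit weights, this instance solves the minCIS. ⋄

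During a search, an input may become indispensable before infeasibility occurs. This too can be detected, by applying the replication technique of [7].

**Theorem 2.** The feasible sets have a domain consistent Horn description of length $O(m+pn_0m_0)$, computable in polynomial time. ⋄

*Proof.* For each input $j$, add to $\Phi$ a copy of its rules, with fresh variables $f^j,b^j$ and with $z_j$ replaced by the constant true. Also add the clauses
$$\neg f^j_{\infty_v}\vee\neg z_j,\qquad v\in\mathcal X_0.\tag{4}$$
Infeasible sets are still rejected by $\Phi$. Let $\mathcal J$ be feasible. If $j\in\mathcal J$, then (4) holds because $z_j$ is false. If $j\notin\mathcal J$, then copy $j$ has the same closure as the original rules, so it exhausts no row. By Lemma 1, the enlarged formula is a Horn description and is refutation complete.

Now take a partial assignment that has a completion, and let $\mathcal K$ be the set of inputs that it does not discard. Supersets of feasible sets are feasible, so $z(\mathcal K)$ is a completion. Hence no unassigned $z_j$ is true in all completions.

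If an unassigned $z_j$ is false in all completions, then $\mathcal K\setminus\{j\}$ is infeasible. If this set violates condition 1, a covering clause yields $\neg z_j$. If it violates condition 2, copy $j$ derives some $f^j_{\infty_v}$, and (4) yields $\neg z_j$. ∎

Lemma 4 computes the exact size of a maximum matching, which lets us treat partial controllability as well. Consider a digraph on disjoint vertex sets $U$ and $V$, with a set of targets $Y\subseteq V$, in which no edge enters $U$ or leaves $Y$. For $U'\subseteq U$, let $\lambda(U')$ be the largest number of vertex-disjoint paths from $U'$ to $Y$. The matroids with rank functions of this form are the *gammoids*.

**Theorem 3.** If the digraph has $e$ edges and $1\le k\le|Y|$, then $\{U'\subseteq U:\lambda(U')\ge k\}$ has a Horn description of length $O(|V|(|V|+e))$, computable in polynomial time. In particular, it has a monotone circuit of size polynomial in the size of the digraph. ⋄

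*Proof.* The proof is given in the Appendix. ∎

Two standard quantities of structural systems theory are ranks of this type. The *dynamic graph* has vertices $x_i^t$ for $1\le t\le n$ and $u_j^t$ for $0\le t<n$. Its edges are $x_j^t\to x_i^{t+1}$ when $\bar A_{ij}=\star$, and $u_j^t\to x_i^{t+1}$ when $\bar B_{ij}=\star$.

**Proposition 2** ([20], [21]). The generic rank of $[B\ AB\ \cdots\ A^{n-1}B]$ equals the largest number of vertex-disjoint paths from the input vertices to $\{x_1^n,\dots,x_n^n\}$ in the dynamic graph. For a structured output matrix $C$, the generic normal rank of $C(sI-A)^{-1}B$ equals the largest number of vertex-disjoint paths from inputs to outputs in the digraph of $(\bar A,\bar B,\bar C)$. ⋄

**Corollary 2.** For arbitrary $(\bar A,\bar B)$ and $k$, the sets $\mathcal J$ whose controllable subspace has generic dimension at least $k$ have a Horn description of length $O(n^3(n+m))$. For any output pattern $\bar C$, the sets $\mathcal J$ for which $C(sI-A)^{-1}B_{\mathcal J}$ has generic normal rank at least $k$ have a Horn description of polynomial length. ⋄

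*Proof.* The dynamic graph has $|V|=n^2$ and $e\le nm$. Apply Theorem 3, using the same variable $z_j$ for $u_j^0,\dots,u_j^{n-1}$. For the second claim, apply Theorem 3 to the digraph of $(\bar A,\bar B,\bar C)$. ∎

## IV. Limits of the Reduction to Horn Clauses

We now show that Theorem 1 needs its auxiliary variables, and that it fails for three nearby problems even if arbitrary clauses are allowed. We use the following lower bounds.

**Proposition 3.**

1. ([9, Theorem 1]) Deciding from its edge indicators whether a subgraph of $K_{q,q}$ has a perfect matching requires monotone circuits of size $2^{q^{1/3-o(1)}}$.
2. ([11, Theorem 1.4 and Section 5]) There are real matrices $Q$ with $p$ columns, and at most $p$ rows, for which deciding from $\mathcal J$ whether $Q_{\mathcal J}$ has full row rank requires monotone circuits of size $p^{\Omega(\sqrt{\log p})}$. ⋄

As in [1], inputs are *dedicated* when $\bar B$ is the pattern of the identity matrix.

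**Theorem 4.** Each of the following holds for an infinite family of systems.

1. *No auxiliary variables.* With dedicated inputs, every encoding of the feasible sets that uses only selection variables has $2^{\Omega(n)}$ clauses.
2. *Link selection.* If individual stars of $\bar B$ are selected, every refutation complete encoding of the structurally controllable selections has length at least $2^{n^{1/3-o(1)}}$.
3. *Numerical parameters.* For fixed real $A$ and $B$ with $n\le p$, every refutation complete encoding of $\{\mathcal J:(A,B_{\mathcal J})\text{ is controllable}\}$ has length $p^{\Omega(\sqrt{\log p})}$.
4. *A budget.* With dedicated inputs and a suitable $q$, every refutation complete encoding of the feasible sets of size at most $q$ has length at least $2^{n^{1/6-o(1)}}$. ⋄

*Proof.* (1) Take $q$ root states and $2q$ leaf states, with an edge from every root to every leaf and no other edges. By Proposition 1, a set is feasible exactly when it contains the inputs of all roots and of at least $q$ leaves.

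Consider the $\binom{2q}{q-1}$ sets with all roots and exactly $q-1$ leaves. Each falsifies some clause. Two sets that falsify the same clause agree on its variables, so their union falsifies it too. But the union of two distinct such sets is feasible. Hence at least $\binom{2q}{q-1}$ clauses are needed, and $n=3q$.

(2) Take $\bar A=0$ and a full $n\times n$ pattern $\bar B$. A selection of stars is structurally controllable exactly when it contains a perfect matching. Apply Lemma 2 and Proposition 3(1).

(3) Take $A=0$ and $B=Q$. Controllability means that $Q_{\mathcal J}$ has full row rank. Apply Lemma 2 and Proposition 3(2).

(4) For $q\ge2$, take states $x_{i,j}$ and $y_j$ with $i,j\in\mathbb Z_q$, so that $n=q^2+q$. The edges are
$$x_{i,j-1}\to x_{i,j}\qquad\text{and}\qquad x_{i,j-1}\to y_j.$$
Consider sets $\mathcal J$ that use no input at a state $y_j$, and identify the input at $x_{i,j}$ with the edge $(i,j)$ of $K_{q,q}$.

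The non-top linked SCCs are the $q$ cycles $\{x_{i,j}:j\in\mathbb Z_q\}$. So condition 1 says that $\mathcal J$ covers every left vertex $i$.

In a matching that covers all rows, $y_j$ uses some column $x_{i,j-1}$, and then $x_{i,j}$ must use its own input. Conversely, suppose that for each $j$ we can choose some $(i,j)\in\mathcal J$. Match $y_j$ and $x_{i,j}$ in this way, and match every remaining state to its predecessor on its cycle. So condition 2 says that $\mathcal J$ covers every right vertex $j$.

It follows that such a set $\mathcal J$ is feasible and has size at most $q$ exactly when it is a perfect matching of $K_{q,q}$. In the circuit given by Lemma 2, set the indicators of the inputs at the states $y_j$ to zero. The resulting circuit decides perfect matching, and Proposition 3(1) applies. ∎

The function in part 4 is computable in polynomial time [22], so that obstruction does not come from the NP-hardness of the minCIS.

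## V. Illustrative Example

The leader-selection problems of [1] give every follower a self-loop, which guarantees a perfect matching. We consider a small constrained leader-selection problem without this property.

Follower $x_1$ has a self-loop and drives two integrators, $x_2$ and $x_3$. Leaders $u_1$ and $u_2$ act on $x_1$, and leader $u_3$ acts on $x_3$:
$$\bar A=\begin{bmatrix}\star&0&0\\ \star&0&0\\ \star&0&0\end{bmatrix},\qquad \bar B=\begin{bmatrix}\star&\star&0\\0&0&0\\0&0&\star\end{bmatrix}.$$
The only covering clause is $\neg z_1\vee\neg z_2$. Here $n_0=3$ and $m_0=6$, so there are three levels and 18 offers. Let $c$ be the first column of $\bar A$. Order the columns as $c,u_1,u_2,u_3$, and the rows by their indices.

The table shows the reached entries, written as (column, level), with held offers boxed.

| Row | After discarding $u_2$ | After discarding $u_2$ and $u_3$ |
|---|---|---|
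| $x_1$ | $(c,1),\ \boxed{(u_1,1)}$ | $(c,1),\ \boxed{(u_1,1)}$ |
| $x_2$ | $(c,1),\ \boxed{(c,2)}$ | $(c,1),\ (c,2),\ (c,3),\ \infty$ |
| $x_3$ | $(c,1),\ \boxed{(u_3,1)}$ | $(c,1),\ (u_3,1),\ (c,2),\ (u_3,2),\ \boxed{(c,3)}$ |

When only $u_2$ is discarded, $x_3$ makes the strongest first-level offer to $c$. Row $x_2$ returns at the second level and sends $x_3$ to $u_3$. No row is exhausted, so $\{u_1,u_3\}$ is feasible. With a single level, this set would have been wrongly rejected.

Discarding $u_3$ as well only extends the reached segments. The two integrators compete for $c$ until $x_2$ is exhausted. Thus unit propagation rejects $\{u_1\}$, although this set satisfies the covering clause.

## VI. Conclusions and Further Research

For arbitrary structured dynamics, the input sets that ensure structural controllability have a Horn description of polynomial length. The matching condition can therefore be enforced by irrevocable inferences, just as the covering condition can. Polynomial descriptions of this kind cannot be guaranteed when links are selected, when the parameters are numerical, or when a budget is included.

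These results concern the size and propagation strength of encodings. They give no new approximation ratio for the minCIS, and we have not evaluated solver running times. It remains open whether the length $O(nm)$ can be brought close to $m$, and whether the factor $p$ in Theorem 2 is necessary. We also do not know whether gammoid rank thresholds have monotone circuits of polylogarithmic depth.

## Appendix

*Proof of Lemma 1.* Every satisfying extension of $z(\mathcal J)$ makes the closure true. Conversely, making exactly the closure true satisfies the rules, and agrees with $z(\mathcal J)$ because no head is a selection variable. This proves the first claim.

Suppose that a partial assignment has no completion. Setting all unassigned selection variables to false then gives a rejected assignment. So the closure of the variables initially set to true contains all variables of some negative clause. Unit propagation derives that closure and reaches a conflict.

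The closure is obtained by at most $s$ parallel rounds of rule applications, each using $O(s)$ gates. Testing the negative clauses then computes rejection as a monotone function of $z$. Exchanging AND with OR, and true with false, computes acceptance as a function of the variables $\neg z_j$. ∎

*Proof of Lemma 2.* For each literal $\alpha$ over the variables of the formula, let $g_{\alpha,t}$ indicate that $\alpha$ is derived within $t$ rounds from $\{z_j:j\notin\mathcal K\}$. Initially, $g_{z_j,0}$ is the indicator of $j\notin\mathcal K$, and all other values are false. Then
$$g_{\alpha,t+1}=g_{\alpha,t}\ \vee\bigvee_{\text{clauses }\Gamma\ni\alpha}\ \ \bigwedge_{\beta\in\Gamma\setminus\{\alpha\}}g_{\neg\beta,t}.$$
Each round uses $O(s^2)$ gates, and $2s$ rounds suffice. A conflict is detected with $O(s)$ further gates. By soundness and refutation completeness, it occurs exactly when $\mathcal K$ contains no member of $\mathcal F$. Dualize the circuit as in the previous proof. ∎

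*Proof of Theorem 3.* We use the classical correspondence between disjoint paths and matchings [23]. Put $W=V\setminus Y$. Let $G$ have rows $V$ and columns $U\cup W$, with row $v$ adjacent to column $w$ when $w\to v$ is an edge or $w=v$. We claim that
$$\nu(U'\cup W)=|W|+\lambda(U').\tag{5}$$

Given $t$ disjoint paths from $U'$ to $Y$, match each row on a path to its predecessor, and match every other row of $W$ to itself. This matching has size $|W|+t$.

Conversely, augment the identity matching on $W$ to a maximum matching of $G_{U'\cup W}$. It covers all rows in $W$ and some number $t$ of targets. Let $\pi$ be the injective map from matched rows to their columns, and iterate $\pi$ from each matched target. No target lies in the image of $\pi$, so the resulting sequences have no repetitions and are pairwise disjoint. Since $\pi$ is defined throughout $W$, each sequence ends in $U'$. Reversing them gives $t$ disjoint paths, which proves (5).

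Take the rules $\mathcal H(G)$, omitting (H4) for the columns in $W$. By Lemma 4 and (5), exactly $|Y|-\lambda(U')$ rows are exhausted. It remains to forbid $d=|Y|-k+1$ or more exhausted rows, for which we use a sequential counter [24].

Number the rows $v_1,\dots,v_N$. For $1\le i\le N$ and $1\le t\le d$, add the rules
$$\gamma_{i-1,t}\to\gamma_{i,t},\qquad \gamma_{i-1,t-1}\wedge f_{\infty_{v_i}}\to\gamma_{i,t}.$$
Here every $\gamma_{i,0}$ is the constant true, and $\gamma_{0,t}$ is the constant false for $t\ge1$. By induction, $\gamma_{i,t}$ is derived exactly when at least $t$ of the first $i$ rows are exhausted. By Lemma 1, adding the clause $\neg\gamma_{N,d}$ gives the required description.

The graph $G$ has $N=|V|$ rows and at most $|V|+e$ edges, and the counter has length $O(|V|^2)$. This gives the stated length, and the circuit bound follows from Lemma 1. ∎
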